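\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\emph{Proof}: }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Dimensionally Distributed Learning\\ Convergence Rate and the Topology of Shared Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the speed of the iterative conditional expectation algorithm (ICEA), in which agents holding different features take turns fitting a common residual. Zheng, Kulkarni and Poor proved that ICEA is contractive for two agents, two jointly Gaussian features and a polynomial hidden rule. We prove contraction for any number of agents, arbitrary overlapping feature sets, any square-integrable rule, and any strongly log-concave and log-smooth distribution. If the distribution has condition number $\kappa$, each round multiplies the excess error by at most $1-c\kappa^{-L}$. Here $L$ is the Leray number of the simplicial complex generated by the feature sets, and $c>0$ depends only on the numbers of agents and features. The exponent is optimal for a large family of systems, even when the agents are scheduled adaptively. In particular, the worst exponent for $D$ agents with at most $s$ features each is exactly $\min(s,D-1)$. For Gaussian features we also give an explicit bound, independent of the number of features, which reduces to the known factor $\rho^4$ in the bivariate case.
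\end{abstract}

\section{Introduction}
In dimensionally distributed learning, each agent observes only some coordinates of the data, and a fusion center adds up the agents' estimates. Zheng, Kulkarni and Poor \cite{zkp} proposed ICEA, a form of backfitting \cite{bf,bht}, for training such a system. They showed that a round of ICEA is non-expansive for two agents. They also showed that it is contractive, with factor $\rho^4$, when the rule is a polynomial and the two features are Gaussian with correlation $\rho$.

ICEA is a method of cyclic projections, so the ensemble estimator always converges \cite{halperin}. For two agents the rate is set by the angle between their function spaces \cite{kw}, and Gebelein's inequality \cite{gebelein} then removes the restriction to polynomials. For more agents, a uniform geometric rate holds exactly when the sum of their function spaces is closed \cite{bgm}. Closedness is known for densities bounded below relative to a product measure, or bounded on both sides \cite{stone,cgp,fbgl}, and under a condition on the pairwise angles \cite{idrissi}. For Gaussian features it follows from Hartz's qualitative theorem on sums of Fock spaces \cite{hartz}. The closest quantitative results are those of Guo and Zhang \cite{gz} and of Ascolani, Lavenant and Zanella \cite{alz}. The first applies to agents with one Gaussian feature each. The second, which concerns the Gibbs sampler, applies to two agents with disjoint log-concave features. Both lead to a number of rounds that is linear in the condition number $\kappa$.

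In this paper we treat arbitrary overlaps, and find that linear growth is special to systems with a tree structure. The general bound is $\kappa^L$, where $L$ is a topological invariant of the way features are shared. To our knowledge, both this bound and the matching lower bounds of order $\kappa^2,\kappa^3,\dots$ are new.

Several of the tools are borrowed. We use the Witten Laplacian form of the Brascamp--Lieb inequality \cite{bl,hs}, the double complex argument of Weil \cite{weil}, and the dual form of Hochster's formula \cite{er,ms}. The Leray number is the Castelnuovo--Mumford regularity of a face ring \cite{km}, and the role of regularity in division problems \cite{aw} suggested the exponent. The slow examples come from the stress polynomials of polytope theory \cite{lee}. The passage from a stable decomposition to a rate is standard for subspace correction methods \cite{xu}.

\section{Description of the Problem}
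The features $X=(X_1,\dots,X_M)$ have law $\mu$, and the hidden rule is any $\phi\in L^2(\mu)$. Norms and inner products are those of $L^2(\mu)$. Agent $j\in\{1,\dots,D\}$ observes the features indexed by $F_j\subset[M]=\{1,\dots,M\}$. We assume that the $F_j$ cover $[M]$ and that none equals $[M]$. Put
\[
s=\max_j|F_j|,\qquad h=\min(s,D-1).
\]
The letter $C$ denotes constants that depend only on $M$ and $D$.

For $\kappa\ge1$, let $\cP_\kappa$ be the class of laws with density $e^{-V}$, where $V\in C^2(\R^M)$ and, for some $\beta>0$,
\[
\beta\kappa^{-1}I\preceq\nabla^2V\preceq\beta I .
\]
A Gaussian law belongs to $\cP_\kappa$ when its covariance matrix has condition number at most $\kappa$.

The system is described by the simplicial complex
\[
K=\{A: A\subset F_j\text{ for some }j\},
\]
whose members are called faces. Its induced subcomplexes are $K[W]=\{A\in K:A\subset W\}$. The link of a face $S$ is $\lk S=\{A:A\cap S=\emptyset,\ A\cup S\in K\}$. Writing $\tilde H$ for reduced real homology, the \emph{Leray number} is
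\begin{equation}\label{leray}
\begin{split}
L&=\max\{p:\tilde H_{p-1}(K[W])\ne0\text{ for some }W\}\\
&=\max\{p:\tilde H_{p-1}(\lk S)\ne0\text{ for some }S\in K\}.
\end{split}
\end{equation}
The two expressions agree by \cite[Prop.~3.1]{km}. Since $K$ is not a simplex, $L\ge1$. Each $K[W]$ has dimension less than $s$ and is a union of at most $D$ simplices, so the nerve theorem gives $L\le h$. It is known that $L=1$ exactly when $K$ is the clique complex of a chordal graph \cite{km}, that is, when the feature sets can be arranged in a junction tree.

\section{Iterative Conditional Expectation Algorithm}
Let $\cH_A\subset L^2(\mu)$ consist of the functions of $x_A$. The orthogonal projection onto it is $E_A=\mathbb E[\,\cdot\,|X_A]$, and we write $E_j=E_{F_j}$. Let $\cH$ be the closure of $\sum_j\cH_{F_j}$. The best ensemble estimator is the projection $\phi_*$ of $\phi$ onto $\cH$.

Agent $j$ stores a function $g_j\in\cH_{F_j}$, initially zero. An \emph{update} by this agent adds $E_j(\phi-\sum_ig_i)$ to $g_j$. A \emph{round} consists of updates by agents $1,\dots,D$ in turn. As in \cite{zkp}, conditional expectations are computed exactly.

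Put $e=\phi_*-\sum_ig_i\in\cH$. Then $\|e\|^2$ is the \emph{excess error}, the mean square error minus its infimum. An update makes the correction $E_je$, replaces $e$ by $(I-E_j)e$, and lowers the excess error by $\|E_je\|^2$. The contractive factor of a round is therefore
\[
\theta(\mu)=\sup_{0\ne e\in\cH}\frac{\|(I-E_D)\cdots(I-E_1)e\|^2}{\|e\|^2}.
\]

\section{Theoretical Analysis of ICEA}
We first bound $\theta(\mu)$ for every system, then ask when the bound is attained, and finally give explicit constants for Gaussian features. The supporting lemmas are in the appendix.

\subsection{Contractive map for the general case}
\begin{theorem}\label{upper}
For every system of feature sets and every $\mu\in\cP_\kappa$,
\[
\theta(\mu)\le1-\frac1{C\kappa^L}.
\]
Thus, for every $\phi\in L^2(\mu)$, the excess error after $n$ rounds is at most $\exp(-n/(C\kappa^L))\|\phi\|^2$. Each $g_j$ converges geometrically in $L^2(\mu)$, and the limits add up to $\phi_*$.
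\end{theorem}

The theorem rests on the following estimate, which is Lemma~\ref{ext}. For every $f\in L^2(\mu)$ there is $\tilde f\in L^2(\mu)$ with
\begin{equation}\label{key}
E_j\tilde f=E_jf\ \text{ for all }j,\qquad
\|\tilde f\|^2\le C\kappa^L\sum_j\|E_jf\|^2 .
\end{equation}
The function $\tilde f$ is built by reconciling the agents' views $E_jf$. Each stage of the construction costs a factor $C\sqrt\kappa$ in norm, and the topology of $K$ ends it after $L$ stages.

\begin{pf}
Let $f\in\cH$. By \eqref{key}, $\tilde f-f\perp\cH$, so $\|f\|\le\|\tilde f\|$. Run one round from the error $f$, with corrections $\Delta_1,\dots,\Delta_D$. After update $j$ the error is orthogonal to $\cH_{F_j}$, so $E_jf=E_j(\Delta_1+\dots+\Delta_j)$. Hence
\[
\|f\|^2\le C\kappa^L\sum_j\|E_jf\|^2\le CD^2\kappa^L\sum_j\|\Delta_j\|^2 .
\]
The round lowers the excess error by $\sum_j\|\Delta_j\|^2$, which proves the bound on $\theta$. The change in $g_j$ during round $n+1$ has norm at most $\theta^{n/2}\|\phi\|$, and the remaining claims follow.
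\end{pf}

The proof allows the order of the agents to change from round to round. The quantity $\theta$ is also unchanged by strictly increasing transformations of the individual features, so the theorem covers the corresponding copula models.

\subsection{Sharpness of the exponent}
Let $m\ge1$. We say that $K$ has an \emph{exposed cycle of order $m$} if, for some face $S$ and some set $W$ disjoint from $S$, the complex $K'=(\lk S)[W]$ has a reduced real $(m-1)$-cycle with a nonzero coefficient on a maximal face of $K'$.

\begin{theorem}\label{lower}
Suppose that $K$ has an exposed cycle of order $m$. For every $\kappa\ge2$ there are a Gaussian law in $\cP_\kappa$ and a nonzero polynomial rule $\phi\in\cH$ such that, after any $n$ updates in any order,
\[
\|e\|^2\ge(1-Cn\kappa^{-m})\|\phi\|^2 .
\]
\end{theorem}

\begin{pf}
Let $\sigma_0$ be the maximal face in the definition, so $|\sigma_0|=m$. Fix a matrix $P$ of operator norm one with rows $p_i\in\R^m$, $i\in W$, any $m$ of which are independent. Lemma~\ref{stress} gives a homogeneous polynomial $f_0(x_W)$ of degree $m$ that satisfies $f_0(x_W+P\xi)=f_0(x_W)$. Its monomials are supported on faces of $K'$, and the coefficient $a$ of $\prod_{i\in\sigma_0}x_i$ is nonzero.

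Let $\xi\in\R^m$ and $Z\in\R^M$ be independent standard Gaussian vectors. Put $\epsilon^2=1/(\kappa-1)$, and set
\[
X_W=P\xi+\epsilon Z_W,\qquad X_i=Z_i\quad(i\notin W).
\]
The covariance has spectrum in $[\epsilon^2,1+\epsilon^2]$, so the law belongs to $\cP_\kappa$. The polynomial $f=f_0\prod_{i\in S}x_i$ satisfies $\|f\|^2\le C\epsilon^{2m}$, because $f_0(X_W)=\epsilon^mf_0(Z_W)$.

Let $\mathcal Q_j$ be the polynomials in $x_{F_j}$ of degree at most $M$, and let $\mathcal Q=\sum_j\mathcal Q_j$. Then $f\in\mathcal Q$. Gaussian conditional expectations do not raise degrees, so $E_j\mathcal Q\subset\mathcal Q_j$, and $B=\sum_jE_j$ is positive definite on $\mathcal Q$. Let $\gamma$ be its least eigenvalue there, with unit eigenvector $\phi$. The polynomials $u_j=E_jB^{-1}f$ satisfy
\[
\sum_ju_j=f,\qquad\sum_j\|u_j\|^2=\ip{B^{-1}f}{f}\le C\epsilon^{2m}/\gamma .
\]

Apply $\partial_U=\prod_{i\in U}\partial_i$ with $U=\sigma_0\cup S$. This gives $\sum_j\partial_Uu_j=a$. Only agents with $F_j\supset U$ contribute, and for them $F_j\cap W=\sigma_0$ by maximality. Their $u_j$ are thus functions of $X_{\sigma_0\cup W^c}$. The covariance of this vector is bounded above and below uniformly in $\epsilon\le1$, since the $p_i$ with $i\in\sigma_0$ are independent. Integration by parts against its density gives $|\mathbb E\,\partial_Uu_j|\le C\|u_j\|$. Therefore $a^2\le C\epsilon^{2m}/\gamma$, and so $\gamma\le C\kappa^{-m}$.

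Now run ICEA on $\phi$, for which $\|E_j\phi\|^2\le\gamma$ for every $j$. Let $\Delta_1,\dots,\Delta_n$ be the corrections, and put $b=\sum_t\|\Delta_t\|^2=1-\|e\|^2$. Since $e=\phi-\sum_t\Delta_t$,
\[
b\le2\sum_t\ip{\phi}{\Delta_t}\le2\sqrt\gamma\sum_t\|\Delta_t\|\le2\sqrt{\gamma nb}.
\]
Hence $b\le4\gamma n$.
\end{pf}

\begin{corollary}\label{sharp}
For $\kappa\ge2$,
\[
C^{-1}\kappa^{-L}\le1-\sup_{\mu\in\cP_\kappa}\theta(\mu)\le C\kappa^{-L}
\]
whenever $L\le2$, or $L=s$, or $L=D-1$, or $K$ is Cohen--Macaulay over $\R$. This covers every system with $s\le3$ and every system with $D\le4$.
\end{corollary}

\begin{pf}
By Theorem~\ref{upper}, and Theorem~\ref{lower} with $n=D$, it suffices to find an exposed cycle of order $L$. A minimal non-face $A$ induces the boundary of a simplex, which is an exposed cycle of order $|A|-1\in[1,L]$. This settles $L=1$. If $L=2$, then $K$ is not the clique complex of a chordal graph. It therefore has a minimal non-face of size three or an induced graph cycle of length at least four, and either one suffices.

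If $L=s$, any cycle witnessing \eqref{leray} in an induced subcomplex consists of maximal faces. In a Cohen--Macaulay complex, links have reduced homology only in their top dimension, so the same holds for a cycle in a link.

If $L=D-1$, the nerve of the sets $F_j\cap W$ is, for some $W$, the boundary of the simplex on $D$ vertices. For each $j$, choose a feature held by all agents except $j$. These $D$ features form a minimal non-face.

Finally, if $s\le3$ or $D\le4$, then $L\le2$ or $L=3=h$.
\end{pf}

Theorem~\ref{lower} holds for every order of updates. In all of these cases, therefore, the greedy choice of agents suggested in \cite{zkp} cannot improve the power of $\kappa$.

\subsection{Explicit factor for the Gaussian case}
\begin{theorem}\label{gauss}
Let $\mu\in\cP_\kappa$ be Gaussian, and put $\eta=(\kappa^h-1)/(\kappa^h+1)$. For every $\phi\in L^2(\mu)$, any $D-1$ consecutive updates of cyclic ICEA that come after the first update multiply the excess error by at most
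\[
\frac{(D-1)\eta^2}{1+(D-2)\eta^2}.
\]
\end{theorem}

For two standardized features with correlation $\rho$, we have $h=1$ and $\kappa=(1+|\rho|)/(1-|\rho|)$, so $\eta=|\rho|$. The factor is $\rho^2$ per update and $\rho^4$ per round, as in \cite{zkp}.

\begin{pf}
Center and scale $X$ so that its covariance has spectrum in $[1,\kappa]$. Let $\Gamma_A$ be the span of the $X_i$ with $i\in A$. The Wiener chaos expansion identifies $L^2(\mu)$ with the orthogonal sum over $k$ of the symmetric tensors in $\Gamma_{[M]}^{\otimes k}$, and $E_A$ acts as the projection onto $\Gamma_A^{\otimes k}$ \cite[Ch.~4]{janson}. It is thus enough to work in $\sum_j\Gamma_{F_j}^{\otimes k}$ for a fixed $k$.

By Lemma~\ref{basis}, this space has a basis whose Gram matrix has spectrum in $[1,\kappa^h]$, and each $\Gamma_{F_j}^{\otimes k}$ is spanned by part of the basis. If unit vectors $u,v$ use disjoint parts of the basis, then $\|u\pm v\|^2\le\kappa^h\|u\mp v\|^2$. This gives Wielandt's inequality $|\ip uv|\le\eta$.

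Relabel cyclically so that agent $1$ has just updated. Let $e_j$ be the error after agent $j$ updates, and put $\Delta_i=e_{i-1}-e_i$ for $2\le i\le D$. Assign each basis vector to the last agent whose space contains it. This gives $e_D=\sum_ju_j$ with $u_j\perp e_j$. Writing $r_i=\sum_{j<i}u_j$, we obtain
\[
\|e_D\|^2=\sum_j\ip{u_j}{e_D-e_j}=-\sum_{i=2}^D\ip{r_i}{\Delta_i}.
\]
The vector $r_i$ shares no basis vector with $\Delta_i$ or with $e_D-r_i$. Hence $|\ip{r_i}{\Delta_i}|\le\eta\|r_i\|\|\Delta_i\|$ and $(1-\eta^2)\|r_i\|^2\le\|e_D\|^2$. By Cauchy--Schwarz,
\[
\|e_D\|^2\le\frac{(D-1)\eta^2}{1-\eta^2}\left(\|e_1\|^2-\|e_D\|^2\right),
\]
which rearranges to the claim.
\end{pf}

\section{Examples}
Table~\ref{tab} gives the worst-case number of rounds needed to halve the excess error, up to constants independent of $\kappa$. Corollary~\ref{sharp} and Theorem~\ref{lower} apply to every row.

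\begin{table}[!h]
\centering
\begin{tabular}{l|c|c}
\hline
Feature sets & $L$ & Rounds\\
\hline
Disjoint sets, windows on a line, any junction tree & $1$ & $\kappa$\\
All windows of width $s$ on a ring, $2\le s\le M/2$ & $2$ & $\kappa^2$\\
All subsets of size $s<M$ & $s$ & $\kappa^s$\\
$D$ blocks, with agent $j$ missing only block $j$ & $D-1$ & $\kappa^{D-1}$\\
\hline
\end{tabular}
\caption{Exact order of the number of rounds.}
\label{tab}
\end{table}

In the second row, $K[W]$ is the nerve of a family of arcs, each shorter than half the circle. It has the homotopy type of their union, which is the whole circle when $W=[M]$. Thus $L=2$ however wide the windows are, although $h=s$. In the last two rows there is a minimal non-face of size $h+1$, so $L=h$.

For given $D$ and $s$, take $h+1$ features and let each agent miss one, with every feature missed by some agent. This shows that the worst exponent among systems of $D$ agents with at most $s$ features each is exactly $\min(s,D-1)$.

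The smallest superlinear example is $\{1,2\},\{2,3\},\{1,3\}$. Suppose that $X_1+X_2+X_3$ has size $\epsilon$ while each pair of features is well conditioned. The rule $(x_1+x_2+x_3)^2$ then has size $\epsilon^2$. Yet each of its three cross terms has size one, and only one agent can supply it.

\section{Remaining Problems and Possible Improvements}
Theorem~\ref{upper} holds for every system, but we have proved that its exponent is optimal only when there is an exposed cycle of order $L$. We do not know whether it is always optimal. We have also not tracked the dependence of $C$ on $M$ and $D$. Theorem~\ref{gauss} has no dependence on $M$, but it requires Gaussian features and uses the possibly larger exponent $h$. Finally, sampling error is outside the model considered here.

\section{Conclusions}
For strongly log-concave and log-smooth features, ICEA is contractive for every system of agents and every square-integrable hidden rule. Order $\kappa^L$ rounds suffice to halve the excess error, and for many systems no schedule does better. The exponent depends on the pattern in which the features are shared, and it equals one when that pattern is a junction tree.

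\section{Appendix}
\subsection{Solving one stage}
In this subsection $V$ is smooth, $\kappa^{-1}I\preceq\nabla^2V\preceq I$, and the derivatives of $V$ of orders $2$ to $M+2$ are bounded by $C$. The proof of Lemma~\ref{ext} reduces the general case to this one. Derivatives of other functions are taken in the sense of distributions.

The operators $\partial_a^*=-\partial_a+\partial_aV$ commute with one another. For $v\in C_c^\infty$, integration by parts gives
\begin{equation}\label{adj}
\|\partial_a^*v\|^2=\|\partial_av\|^2+\int(\partial_a^2V)v^2\,d\mu\le\|\partial_av\|^2+\|v\|^2 .
\end{equation}
By cutoff and mollification, \eqref{adj} and the adjoint relation between $\partial_a$ and $\partial_a^*$ extend to all $v$ with $v,\partial_av\in L^2(\mu)$. For $U\subset[M]$, Leibniz's rule gives
\begin{equation}\label{leib}
\partial_U\partial_a^*v=\partial_a^*\partial_Uv+\sum_{U'\subsetneq U}(\partial_{U\setminus U'}\partial_aV)\,\partial_{U'}v .
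\end{equation}

Let $\cW_A$ be the space of functions for which $\|v\|_A^2=\sum_{U\subset A}\|\partial_Uv\|^2$ is finite. For $G\subset[M]$, let $\Omega_q(G)$ be the space of differential forms
\[
u=\sum_{A\cap G=\emptyset,\ |A|=q}u_A\,dx_A,\qquad\|u\|_\Omega^2=\sum_A\|u_A\|_A^2<\infty .
\]
Thus $\Omega_0(G)=L^2(\mu)$, and $\Omega_q(G')\subset\Omega_q(G)$ isometrically when $G\subset G'$.

Put $d^*=\sum_a\partial_a^*\iota_a$, where $\iota_a$ is contraction with the $a$th coordinate vector. By \eqref{adj} and \eqref{leib}, $d^*$ maps $\Omega_{q+1}(G)$ into $\Omega_q(G)$ with norm at most $C$. Also $(d^*)^2=0$. Finally, $E_Gd^*=0$ on $\Omega_1(G)$, because $\partial_a$ annihilates $\cH_G$ for $a\notin G$.

\begin{lemma}\label{solve}
Let $u\in\Omega_q(G)$. Assume that $E_Gu=0$ if $q=0$, and that $d^*u=0$ if $q\ge1$. Then $u=d^*w$ for some $w\in\Omega_{q+1}(G)$ with $\|w\|_\Omega\le C\sqrt\kappa\,\|u\|_\Omega$.
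\end{lemma}

\begin{pf}
Put $N=[M]\setminus G$. The indices $a,b,c$, the gradient $\nabla$, and the exterior derivative $d$ refer only to coordinates in $N$. Let $\cA=\sum_c\partial_c^*\partial_c$. Let $\mathcal D$ be the Hilbert space of functions with $v,\nabla v\in L^2(\mu)$, in which $C_c^\infty(\R^M)$ is dense.

\emph{Step 1: the scalar equation.} We claim that for $R_0,R_c\in L^2(\mu)$ the equation
\begin{equation}\label{res}
(1+\cA)v=R_0+\sum_c\partial_cR_c
\end{equation}
has exactly one solution in $L^2(\mu)$, and that $\|v\|_{\mathcal D}\le C(\|R_0\|+\sum_c\|R_c\|)$. By \eqref{adj}, the right side is a bounded functional on $\mathcal D$. The Riesz representation theorem gives existence and the bound.

For uniqueness, let $(1+\cA)v=0$ with $v\in L^2(\mu)$, and let $\chi\in C_c^\infty$. Then $(1-\sum_c\partial_c^2)(\chi v)$ is a sum of functions in $L^2(dx)$ and first derivatives $\partial_c$ of such functions. Plancherel's theorem gives $\nabla(\chi v)\in L^2(dx)$. We may therefore test the equation with $\chi^2v$, obtaining
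\[
\|\chi v\|^2+\|\nabla(\chi v)\|^2=\|v\nabla\chi\|^2 .
\]
Letting $\chi\to1$ with $\sup|\nabla\chi|\to0$ shows that $v=0$.

\emph{Step 2: gain of a derivative.} Suppose that $A\subset N$ and that all the data in \eqref{res} lie in $\cW_A$. We claim that
\begin{equation}\label{gain}
\|\partial_Uv\|_{\mathcal D}\le C\Big(\|R_0\|_A+\sum_c\|R_c\|_A\Big)\qquad(U\subset A).
\end{equation}
Use induction on $|U|$, starting from Step 1. The induction hypothesis already gives $\partial_Uv\in L^2(\mu)$. By \eqref{leib},
\[
(1+\cA)\partial_Uv=\partial_UR_0+\sum_c\partial_c\partial_UR_c-\sum_c\sum_{U'\subsetneq U}(\partial_{U\setminus U'}\partial_cV)\,\partial_c\partial_{U'}v .
\]
The last sum is bounded in $L^2(\mu)$ by the induction hypothesis, so Step 1 proves \eqref{gain}. In particular, $\|v\|_{A\cup\{c\}}$ obeys the same bound for every $c\in N$.

\emph{Step 3: construction of $w$.} Since $[\partial_a,\partial_b^*]=\partial_a\partial_bV$, the Witten Laplacian is
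\[
\square=dd^*+d^*d=\cA+\cV,\qquad\cV=\sum_{a,b}(\partial_a\partial_bV)\,dx_a\wedge\iota_b .
\]
On $k$-forms, the eigenvalues of $\cV$ are sums of $k$ eigenvalues of the Hessian in $x_N$, so they lie in $[k/\kappa,k]$. On $(q+1)$-forms with coefficients in $\mathcal D$, the form
\[
\mathcal E(w,\psi)=\ip{\nabla w}{\nabla\psi}+\ip{\cV w}{\psi}
\]
is therefore an equivalent inner product. Choose $w$ with $\mathcal E(w,\psi)=\ip u{d^*\psi}$ for all $\psi$. Then $\square w=du$.

The form $\zeta=d^*w-u$ lies in $L^2(\mu)$ and satisfies
\[
\square\zeta=d^*du-\square u=-dd^*u=0 .
\]
Thus $(1+\cA)\zeta=\zeta-\cV\zeta$. By Step 1, $\zeta$ has coefficients in $\mathcal D$, and by density $\mathcal E(\zeta,\zeta)=0$. If $q\ge1$, this forces $\zeta=0$. If $q=0$, it forces $\zeta\in\cH_G$, and then $\zeta=E_G\zeta=0$. So $d^*w=u$, and
\begin{equation}\label{l2}
\kappa^{-1}\|w\|^2\le\mathcal E(w,w)=\ip u{d^*w}=\|u\|^2 .
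\end{equation}

\emph{Step 4: derivatives cost no further power of $\kappa$.} The $B$ component of $\square w=du$ reads
\begin{equation}\label{comp}
(1+\cA)w_B=\sum_{a\in B}\pm\,\partial_au_{B\setminus\{a\}}+\sum_{B'}m_{BB'}w_{B'} .
\end{equation}
The $m_{BB'}$ are the entries of $I-\cV$. They vanish unless $|B\setminus B'|\le1$, and their derivatives of orders $0$ to $M$ are bounded by $C$.

We show that $\|w_B\|_U\le C\sqrt\kappa\|u\|_\Omega$ for all $B$ and all $U\subset B$, by induction on $|U|$. The case $U=\emptyset$ is \eqref{l2}. Let $U\ne\emptyset$. For each term on the right of \eqref{comp}, choose $c\in U$ so that $U\setminus\{c\}$ is contained in that term's index set, $B\setminus\{a\}$ or $B'$. The term then has the form $R$ or $\partial_aR$ with $\|R\|_{U\setminus\{c\}}\le C\sqrt\kappa\|u\|_\Omega$, by the definition of $\|u\|_\Omega$ or the induction hypothesis. By Step 2, the solution of \eqref{res} for this single term has $\cW_U$ norm at most $C\sqrt\kappa\|u\|_\Omega$. By uniqueness, $w_B$ is the sum of these solutions. This completes the induction, and $U=B$ gives the lemma.
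\end{pf}

\subsection{Counting the stages}
\begin{lemma}\label{resol}
There is a real chain complex with finite bases $\cS_0,\dots,\cS_L$, boundary coefficients $[\sigma:\tau]$, and labels $G_\sigma\in K$, with the following properties.
\begin{enumerate}
\item[(i)] If $[\sigma:\tau]\ne0$, then $G_\sigma\subset G_\tau$. The labels of $\cS_0$ are the maximal sets among the $F_j$.
\item[(ii)] The complex is exact when augmented by the map sending each element of $\cS_0$ to $1$.
\item[(iii)] If $|A|=p\ge1$, the quotient complex with basis $\{\sigma:G_\sigma\cap A=\emptyset\}$ has zero homology in degree $p$.
\end{enumerate}
\end{lemma}

\begin{pf}
Let $J\subset\R[t_1,\dots,t_M]$ be the ideal generated by the monomials $\prod_{i\notin F_j}t_i$. The dual Hochster formula \cite{er}, \cite[Cor.~1.40]{ms} describes its minimal multigraded free resolution. Every generator has a squarefree degree $[M]\setminus G$ with $G\in K$, and the number of generators of this degree in homological degree $p$ is $\dim\tilde H_{p-1}(\lk G)$. By \eqref{leray}, the resolution has length $L$.

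Label each generator by its set $G$, let those in $\cS_0$ map to the minimal monomial generators of $J$, and set all $t_i=1$ in the differentials. Homogeneity gives (i).

For disjoint $S,A\subset[M]$, let $\cR(S,A)$ be the subquotient complex with basis $\{\sigma:S\subset G_\sigma,\ G_\sigma\cap A=\emptyset\}$. The complex $\cR(S,\emptyset)$ is the part of the resolution in multidegree $[M]\setminus S$. Its homology therefore vanishes in positive degrees, and the augmentation embeds its $H_0$ in $\R$. This embedding is onto when $S\in K$. Taking $S=\emptyset$ gives (ii).

For $a\notin S\cup A$ there is an exact sequence
\[
0\to\cR(S\cup\{a\},A)\to\cR(S,A)\to\cR(S,A\cup\{a\})\to0 .
\]
When $A=\emptyset$, the first map is injective on $H_0$. Hence $H_p(\cR(S,\{a\}))=0$ for $p\ge1$. The long exact sequence and induction on $|A|$ now give $H_p(\cR(S,A))=0$ whenever $p\ge|A|\ge1$. This includes (iii).
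\end{pf}

\begin{lemma}\label{ext}
For every $\mu\in\cP_\kappa$ and $f\in L^2(\mu)$ there is $\tilde f$ satisfying \eqref{key}.
\end{lemma}

\begin{pf}
\emph{Step 1: smoothing.} The signed measure $\nu=f\mu$ has marginals $\nu_A=(E_Af)\mu_A$, and
\[
\|E_Af\|^2=\int(d\nu_A/d\mu_A)^2\,d\mu_A .
\]
So \eqref{key} is a statement about signed measures with prescribed marginals. If $\mu$ is replaced by a law whose density ratio to $\mu$ lies in $[1/2,2]$, then for fixed $\nu$ each of these integrals changes by a factor of at most $2$. This includes $A=[M]$. The constant in \eqref{key} thus changes by a factor of at most $4$.

Rescale so that $\beta=1$. Convolve $V$ with a fixed smooth, even probability density supported in the unit ball. This preserves the Hessian bounds, and bounds the derivatives of orders $2$ to $M+2$ by $C$. It increases $V$ by an amount between $0$ and $1/2$, so after normalization the density ratio lies in $[1/2,2]$. We may therefore assume that Lemma~\ref{solve} applies.

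\emph{Step 2: a double complex.} Define
\[
\mathcal C^{p,q}=\bigoplus_{\sigma\in\cS_p}\Omega_q(G_\sigma),\qquad(\delta c)_\sigma=\sum_\tau[\sigma:\tau]\,c_\tau,
\]
with $\mathcal C^{p,q}=0$ for $p>L$, and write $\|\cdot\|_\Omega$ for the direct sum norm. By (i), $\delta$ maps $\mathcal C^{p,q}$ into $\mathcal C^{p+1,q}$. It commutes with $d^*$, and $\delta^2=0$. Its norm is at most $C$, since there are only finitely many complexes on $[M]$ and we fix one resolution for each.

For $p\ge1$, every $c\in\mathcal C^{p,p}$ with $\delta c=0$ can be written as
\begin{equation}\label{free}
c=\delta b,\qquad b\in\mathcal C^{p-1,p},\qquad\|b\|_\Omega\le C\|c\|_\Omega .
\end{equation}
Indeed, the coefficients of $dx_A$ form a $\cW_A$-valued cocycle of the finite complex in (iii). A fixed real matrix therefore produces a primitive. No power of $\kappa$ enters this step.

\emph{Step 3: going up.} Put $c^0_\sigma=E_{G_\sigma}f$ for $\sigma\in\cS_0$, so that $\|c^0\|_\Omega^2\le\sum_j\|E_jf\|^2$. For $\sigma\in\cS_1$, properties (i) and (ii) give
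\[
E_{G_\sigma}(\delta c^0)_\sigma=\Big(\sum_\tau[\sigma:\tau]\Big)E_{G_\sigma}f=0 .
\]
Applying Lemma~\ref{solve} to each component, we find successively $c^p\in\mathcal C^{p,p}$ for $p=1,\dots,L$ with
\[
d^*c^p=\delta c^{p-1},\qquad\|c^p\|_\Omega\le C\kappa^{p/2}\|c^0\|_\Omega .
\]
The lemma applies at each later stage because $d^*\delta c^p=\delta^2c^{p-1}=0$.

\emph{Step 4: coming down.} Put $b^{L+1}=0$. The relation
\begin{equation}\label{down}
\delta(c^p-d^*b^{p+1})=0
\end{equation}
holds for $p=L$, since the complex ends there. If it holds for some $p\ge1$, use \eqref{free} to choose $b^p$ with $\delta b^p=c^p-d^*b^{p+1}$. Then
\[
\delta(c^{p-1}-d^*b^p)=d^*c^p-d^*(c^p-d^*b^{p+1})=0,
\]
which is \eqref{down} for $p-1$. All the $b^p$ have norm at most $C\kappa^{L/2}\|c^0\|_\Omega$.

At $p=0$, \eqref{down} and (ii) show that $\tilde f=c^0_\sigma-d^*b^1_\sigma$ does not depend on $\sigma\in\cS_0$. Since $b^1_\sigma\in\Omega_1(G_\sigma)$, we have $E_{G_\sigma}\tilde f=E_{G_\sigma}f$. Every $F_j$ lies in one of these $G_\sigma$, so $E_j\tilde f=E_jf$. Finally, $\|\tilde f\|\le C\kappa^{L/2}\|c^0\|_\Omega$.
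\end{pf}

\subsection{Two constructions for Gaussian features}
The next lemma is the known passage from a cycle to a stress \cite{lee}. We prove it in the form we need.

\begin{lemma}\label{stress}
Let $z\ne0$ be a reduced $(m-1)$-cycle of a complex $K'$ on $W$. Let $P$ have rows $p_i\in\R^m$, $i\in W$, any $m$ of which are independent. There is a homogeneous polynomial $f_0$ of degree $m$, invariant under $x\mapsto x+P\xi$, whose monomials are supported on faces of $K'$. For $|\sigma|=m$, its coefficient of $\prod_{i\in\sigma}x_i$ is $z_\sigma/\det P_\sigma$, where $P_\sigma$ consists of the rows in $\sigma$.
\end{lemma}

\begin{pf}
In the full simplex on $W$, the cycle $z$ is the boundary of a chain $\sum_\tau c_\tau\tau$. For $\tau=\{i_0<\dots<i_m\}$, put $a_{\tau,r}=(-1)^r\det P_{\tau\setminus\{i_r\}}$, and define
\[
f_0(x)=\sum_\tau c_\tau\,\frac{\big(\sum_ra_{\tau,r}x_{i_r}\big)^m}{m!\,\prod_ra_{\tau,r}} .
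\]
Cramer's rule gives $\sum_ra_{\tau,r}p_{i_r}=0$, and hence the invariance. The coefficient of $\prod_{i\in\sigma}x_i$ is the sum of $(-1)^rc_\tau/\det P_\sigma$ over the pairs with $\tau\setminus\{i_r\}=\sigma$. This equals $z_\sigma/\det P_\sigma$.

It remains to show that $\partial^\alpha f_0=0$ when $|\alpha|=m$ and the support $A$ of $\alpha$ is not a face. If $|A|=m$, this holds because $z_A=0$. Otherwise some $\alpha_i\ge2$. Choose $\xi$ with $p_i\cdot\xi=1$ and $p_l\cdot\xi=0$ for $l\in A\setminus\{i\}$. Invariance gives
\[
\partial_if_0=-\sum_{l\in W\setminus A}(p_l\cdot\xi)\,\partial_lf_0 .
\]
So $\partial^\alpha f_0$ is a combination of derivatives of order $m$ supported on the larger non-faces $A\cup\{l\}$. Downward induction on $|A|$ finishes the proof.
\end{pf}

The last lemma repeatedly splits off a subspace common to several agents. Hartz uses such a splitting in \cite[Lemma~4.4]{hartz}.

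\begin{lemma}\label{basis}
Let $X$ be centered Gaussian, with covariance spectrum in $[1,\kappa]$. For every $k\ge0$, the space $\sum_j\Gamma_{F_j}^{\otimes k}$ has a basis whose Gram matrix has spectrum in $[1,\kappa^h]$. Each basis vector lies in some $\Gamma_{F_j}^{\otimes k}$, and each of these spaces is spanned by the basis vectors it contains.
\end{lemma}

\begin{pf}
Call $S$ closed if it is an intersection of one or more of the $F_j$. Let $r(S)$ be the greatest number of strict inclusions in an increasing chain of closed sets starting at $S$. Each inclusion adds a feature and reduces the number of agents whose sets contain the closed set. Hence $r(S)\le h$.

Let $S$ be closed. For $i\notin S$ with $S\cup\{i\}\in K$, let $S_i$ be the smallest closed set containing $S\cup\{i\}$, and put $\tilde X_i=X_i-E_SX_i$. Let $(v_l)$ be an orthonormal basis of $\Gamma_S$. Define $\mathcal B(S,0)=\{1\}$ and
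\[
\mathcal B(S,k)=\{v_l\otimes b:b\in\mathcal B(S,k-1)\}\cup\{\tilde X_i\otimes b:b\in\mathcal B(S_i,k-1)\},
\]
where $l$ and $i$ range over all the indices just described.

If $F_j\supset S$, then $\Gamma_{F_j}$ is spanned by the $v_l$ and the $\tilde X_i$ with $i\in F_j\setminus S$, and for these $i$ we have $S_i\subset F_j$. By induction on $k$, each such $\Gamma_{F_j}^{\otimes k}$ is spanned by part of $\mathcal B(S,k)$, and each member of $\mathcal B(S,k)$ lies in one of these spaces.

The $\tilde X_i$ are orthogonal to $\Gamma_S$. Their Gram matrix is a principal submatrix of a Schur complement of the covariance, so its spectrum lies in $[1,\kappa]$. For $y=\sum_lv_l\otimes y_l+\sum_i\tilde X_i\otimes y_i'$, this gives
\[
\sum_l\|y_l\|^2+\sum_i\|y_i'\|^2\le\|y\|^2\le\sum_l\|y_l\|^2+\kappa\sum_i\|y_i'\|^2 .
\]
Since $r(S_i)\le r(S)-1$, induction on $k$ shows that the Gram matrix of $\mathcal B(S,k)$ has spectrum in $[1,\kappa^{r(S)}]$. Take $S=\bigcap_jF_j$.
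\end{pf}

\end{document}
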